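# A Short Proof of the Robust Filtering Recursion for Coherent Lower Previsions

Claude

*Autonomous unpublished manuscript*

**Abstract—** The filtering theorem of Benavoli, Zaffalon and Miranda is revisited with the aim of shortening its proof. The theorem concerns a prior, a transition model and a measurement model that are coherent lower previsions, combined by marginal extension under epistemic irrelevance. When the measurements have positive lower probability, it identifies the posterior lower prevision of a bounded function of the current state with the unique zero of a backward recursion. We derive it from the three coherence axioms by one telescoping identity and one inequality. The preliminary lemma of the original proof is not needed, and no theorem on lower previsions is imported. The state and measurement spaces may be arbitrary nonempty sets.

**Index Terms—** Coherent lower previsions, epistemic irrelevance, generalized Bayes rule, robust filtering.

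## I. INTRODUCTION

The subject of this paper is state estimation for a discrete-time system whose probabilistic description is incomplete. If the laws of the initial state, the transitions and the measurements are known, Bayes' rule solves the problem, and in the linear Gaussian case it yields the Kalman filter. If each law is only known to lie in some set, one can work with the infimum of the corresponding expectations. Such a functional is a *Coherent Lower Prevision* (CLP) in the sense of Walley [1].

Benavoli, Zaffalon and Miranda [2, Theorem 2] solved the filtering problem in this language. Their proof runs backwards through time twice. The first pass [2, Lemma 1] brings the joint model into a nested Markov form, and the second evaluates that form. The proof also calls on the marginal extension theorem [1], [3], on a proposition about separately coherent previsions, and on the unique solvability of the generalized Bayes rule.

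Related recursions have been obtained by other routes. De Cooman, Hermans, Antonucci and Zaffalon [4] treat imprecise Markov trees by means of the independent natural extension and its factorisation property. Mauá, de Campos, Benavoli and Antonucci [5] optimise over local distributions, and refer to [2] to identify the result with the epistemic model. De Bock [6] derives a backward scheme for hidden Markov models within a general decomposition theory for credal networks. Krak, De Bock and Siebes [7] consider continuous time with a precise measurement model. Recursions for sums and products along an imprecise Markov chain appear in [8], [9]. These works answer questions that [2] does not. However, they concern finite state spaces, whereas the states in [2] may be continuous.

Our contribution is a direct proof of the theorem of [2], under its hypotheses of epistemic irrelevance and positive lower probability of the measurements. The proof rests on one observation: a gamble of the form

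> (indicator of the measurements so far) × (function of the current state)

keeps this form when one time step is eliminated. The recursion records how the second factor changes, so a single pass suffices.

The theorem and the recursion are due to [2], and the tools we use are familiar. The sign rule (3) below is used in [2], [4], [8]. The view of backward evaluation as a martingale property comes from [10], [11]. The estimate (10) is the standard argument for the generalized Bayes rule; compare [1, Sec. 6.4], [6], [7]. What we claim is a more economical argument, and not a new principle.

## II. BAYESIAN FILTERING

We first recall the precise filter in a convenient form. Let $X_0,\dots,X_t$ be the states and $Y_1,\dots,Y_t$ the measurements, with observed values $y_1,\dots,y_t$. Superscripts denote histories, so that $X^k=(X_0,\dots,X_k)$ and $y^k=(y_1,\dots,y_k)$.

Let $\ell_k(x_k)$ be the probability of $Y_k=y_k$ given $X_k=x_k$, and put

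$$T_kf=E_{X_k}[\ell_k f\mid X_{k-1}].\tag{1}$$

In a hidden Markov model in which $y^t$ has positive probability,

$$E_{X_t}[g\mid y^t]=\frac{E_{X_0}[T_1\cdots T_t\,g]}{E_{X_0}[T_1\cdots T_t\,1]}=\frac{E_{X_{t-1}}[T_t\,g\mid y^{t-1}]}{E_{X_{t-1}}[T_t\,1\mid y^{t-1}]}.\tag{2}$$

Thus the posterior expectation is the number $\mu$ for which $E_{X_0}[T_1\cdots T_t(g-\mu)]=0$. This last description is the one that survives the loss of linearity. We shall not use (2), but recover it in Corollary 1.

## III. COHERENT LOWER PREVISIONS

This section contains all the facts about CLPs that we need, each with its justification.

**Definition 1.** A *gamble* on a nonempty set $\mathcal Z$ is a bounded map $\mathcal Z\to\mathbb R$. A *CLP* is a real functional $\underline E$ on the gambles such that, for all gambles $f,h$ and all $\lambda>0$:

- (C1) $\underline E[f]\ge\inf f$;
- (C2) $\underline E[\lambda f]=\lambda\underline E[f]$;
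- (C3) $\underline E[f+h]\ge\underline E[f]+\underline E[h]$.

The *upper prevision* is $\overline E[f]=-\underline E[-f]$. A CLP that is a linear functional is called a *linear prevision* and is written $E$. ∎

The lower envelopes of linear previsions used in [2] clearly satisfy (C1)–(C3). We do not need the converse.

By (C2), $\underline E[0]=0$. Since $cf=|c|(-f)$ for $c<0$, (C2) also gives the *sign rule*

$$\underline E[cf]=\begin{cases}c\,\underline E[f],&c\ge0,\\ c\,\overline E[f],&c<0.\end{cases}\tag{3}$$

A CLP is monotone, because $f\ge h$ implies $\underline E[f]\ge\underline E[h]+\underline E[f-h]\ge\underline E[h]$. It also satisfies $\underline E[f]\le\sup f$, because $0\ge\underline E[f]+\underline E[-f]\ge\underline E[f]-\sup f$.

**Definition 2.** A *separately coherent conditional lower prevision* $\underline E_Z[\,\cdot\mid W]$ assigns a CLP $\underline E_Z[\,\cdot\mid w]$ on $\mathcal Z$ to each $w\in\mathcal W$. It maps a gamble $h$ on $\mathcal W\times\mathcal Z$ to the gamble $w\mapsto\underline E_Z[h(w,\cdot)\mid w]$. ∎

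In [2] the axioms are imposed directly on gambles on $\mathcal W\times\mathcal Z$, with the infimum in (C1) taken over $\{w\}\times\mathcal Z$. This is the same notion. Indeed, the monotonicity argument, applied in both directions, shows that gambles agreeing on $\{w\}\times\mathcal Z$ receive the same value at $w$.

**Definition 3.** The *marginal extension* of a CLP $\underline E_W$ and a separately coherent $\underline E_Z[\,\cdot\mid W]$ is the functional $h\mapsto\underline E_W[\underline E_Z[h\mid W]]$. Further variables are added by repeating the construction. ∎

The marginal extension is a CLP. Axioms (C1) and (C2) pass through both layers. For (C3), apply the inner (C3), then the monotonicity of $\underline E_W$, then the outer (C3).

**Definition 4.** $V$ is *epistemically irrelevant* to $Z$ given $W$ if $\underline E_Z[\,\cdot\mid v,w]=\underline E_Z[\,\cdot\mid w]$, as CLPs on $\mathcal Z$, for all $v$ and $w$. ∎

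## IV. GENERALISED STATE ESTIMATION

Let $X_k$ and $Y_k$ take values in nonempty sets $\mathcal X_k$ and $\mathcal Y_k$. This includes the discretised measurements of [2], written $\tilde Y_k$ there. We are given a CLP $\underline E_{X_0}$ and, for $k=1,\dots,t$, separately coherent models $\underline E_{X_k}[\,\cdot\mid X_{k-1}]$ and $\underline E_{Y_k}[\,\cdot\mid X_k]$.

As in [2, Eqs. (11)–(12)], we assume that:

- $(X^{k-2},Y^{k-1})$ is epistemically irrelevant to $X_k$ given $X_{k-1}$;
- $(X^{k-1},Y^{k-1})$ is epistemically irrelevant to $Y_k$ given $X_k$.

The two layers of the marginal extension that belong to time $k$ then send a gamble $h$ of $(X^k,Y^k)$ to

$$S_kh=\underline E_{X_k}\big[\,\underline E_{Y_k}[h\mid X_k]\ \big|\ X_{k-1}\big].\tag{4}$$

Here the arguments $(X^{k-1},Y^{k-1})$ of $h$ are held fixed, and $S_kh$ is a gamble of these arguments. By Definition 3, the joint model is the CLP

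$$\underline E[h]=\underline E_{X_0}[S_1S_2\cdots S_t\,h].\tag{5}$$

Fix the observed sequence $y^t$. Let $J_k$ be the indicator of $\{Y^k=y^k\}$, with $J_0=1$, so that $J_k=J_{k-1}I_{\{y_k\}}$. Following [2, Eq. (10)], the posterior $\underline E_{X_t}[g\mid y^t]$ is the solution $\mu$ of the *generalized Bayes rule*

$$\underline E[J_t(g-\mu)]=0.\tag{6}$$

That (6) has exactly one solution is part of what we prove.

**Theorem 1** ([2, Theorem 2]). *In the model above, suppose that $\underline E[J_t]>0$, and let $g$ be a gamble on $\mathcal X_t$. For $\mu\in\mathbb R$, set $g_t(x_t,\mu)=g(x_t)-\mu$ and, for $k=t,\dots,1$,*

$$g_{k-1}(x_{k-1},\mu)=\underline E_{X_k}\Big[\,g_k\Big(I_{\{g_k\ge0\}}\,\underline E_{Y_k}[I_{\{y_k\}}\mid X_k]+I_{\{g_k<0\}}\,\overline E_{Y_k}[I_{\{y_k\}}\mid X_k]\Big)\ \Big|\ x_{k-1}\Big],\tag{7}$$

*where $g_k$ stands for the gamble $g_k(X_k,\mu)$. Then (6) has exactly one solution $\underline E_{X_t}[g\mid y^t]$, and this solution is the unique $\mu$ such that $\underline E_{X_0}[g_0]=0$.*

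*Proof:* We claim that, for every $\mu$ and $k=1,\dots,t$,

$$S_k(J_k\,g_k)=J_{k-1}\,g_{k-1}.\tag{8}$$

Fix the values of $(X^{k-1},Y^{k-1})$. If $J_{k-1}=0$, then $J_k=0$ and both sides vanish. If $J_{k-1}=1$, then for each $x_k$ the inner prevision in (4) acts on $c\,I_{\{y_k\}}$, where $c=g_k(x_k,\mu)$ is a number. By (3), the result is the argument of $\underline E_{X_k}$ in (7), evaluated at $x_k$. The outer prevision therefore returns $g_{k-1}$, which proves (8).

Inserting (8) into (5) for $k=t,\dots,1$ gives

$$F(\mu):=\underline E[J_t(g-\mu)]=\underline E_{X_0}[g_0].\tag{9}$$

It remains to see that $F$ has exactly one zero. By (C3), $F(\mu)-F(\nu)\ge\underline E[(\nu-\mu)J_t]$ for all real $\mu,\nu$. Use this for both orders of a pair $\mu<\nu$ and apply (3):

$$(\nu-\mu)\,\underline E[J_t]\ \le\ F(\mu)-F(\nu)\ \le\ (\nu-\mu)\,\overline E[J_t].\tag{10}$$

Since $\underline E[J_t]>0$, the function $F$ is continuous, strictly decreasing, and tends to $\mp\infty$ as $\mu\to\pm\infty$. Hence it vanishes exactly once. ∎

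**Remark 1.** In [2] positive lower probability is assumed for every measurement sequence. We have used it only for the observed one, and only in the last step. It cannot be omitted: if $\underline E[J_t]=0$ and $g=0$, then every $\mu\le0$ solves (6).

**Remark 2.** Under the hypotheses of Theorem 1, the posterior is itself a CLP. By (10), $\underline E_{X_t}[g\mid y^t]\ge\mu$ if and only if $\underline E[J_t(g-\mu)]\ge0$. Taking $\mu=\inf g$ gives (C1), and scaling (6) gives (C2). Adding two instances of (6) and using (C3) for $\underline E$ gives (C3).

The precise filter [2, Corollary 1] follows with little further work.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that the prior, transition and measurement models are all linear previsions. Then the posterior is given by (2), where conditioning on $y^0$ means using the prior.*

*Proof:* The lower and upper likelihoods in (7) both equal $\ell_k$, so $g_{k-1}=T_kg_k$. The functional $\sigma_k(f)=E_{X_0}[T_1\cdots T_kf]$ is linear and monotone. By (9), $F(\mu)=\sigma_t(g)-\mu\sigma_t(1)$ and $\sigma_t(1)=\underline E[J_t]>0$. This gives the first equality in (2).

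Since $T_t1\le1$, we have $\sigma_{t-1}(1)\ge\sigma_t(1)>0$, so the first equality also holds at time $t-1$. Dividing numerator and denominator by $\sigma_{t-1}(1)$ gives the second. ∎

### A. Comparison with the earlier proofs

The table shows what becomes of each step of the proof in [2].

| Task | In [2] | Here |
|---|---|---|
| Reduce the joint to a nested Markov form | Lemma 1, a backward induction through partial joints using [1, Prop. 6.2.6] | Not needed |
| Obtain the recursion | A second backward induction, splitting $g_k$ into positive and negative parts | The pointwise identity (8), telescoped |
| Show that the joint is a CLP | The marginal extension theorem [1], [3] | The check after Definition 3 |
| Show that there is a unique root | [1, Sec. 6.4], explained in [2, Example 3] by representing the joint as a lower envelope | The inequality (10) |

The first step can be dropped because (8) is an identity between gambles on whole histories, and its right-hand side is already in the form that the next layer requires. There is no separate Markov property of the joint to establish.

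The derivations in [4], [6], [8] rest on global properties of a joint model, such as factorisation or a law of iterated lower expectations. Those properties are needed for the wider aims of these papers, whose joints are defined differently. For the joint (5), a calculation within one time step is enough. The only outside result in our proof is the intermediate value theorem. In particular, no finiteness, measurability, compactness or separation argument is involved.

## V. CONCLUSIONS

We have reproved the filtering theorem of Benavoli, Zaffalon and Miranda for the marginal extension of coherent local models under epistemic irrelevance. The proof covers bounded functions on arbitrary state spaces and any measurement sequence of positive lower probability. It also separates the roles of the hypotheses. The recursion comes from positive homogeneity alone, through (8), while the other axioms and the positivity assumption make its zero exist and be unique. The algorithm of [2] and its computational cost are unchanged.

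## REFERENCES

[1] P. Walley, *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[2] A. Benavoli, M. Zaffalon, and E. Miranda, "Robust filtering through coherent lower previsions," *IEEE Trans. Automatic Control*, vol. 56, no. 7, pp. 1567–1581, 2011.

[3] E. Miranda and G. de Cooman, "Marginal extension in the theory of coherent lower previsions," *Int. J. Approximate Reasoning*, vol. 46, no. 1, pp. 188–225, 2007.

[4] G. de Cooman, F. Hermans, A. Antonucci, and M. Zaffalon, "Epistemic irrelevance in credal nets: the case of imprecise Markov trees," *Int. J. Approximate Reasoning*, vol. 51, no. 9, pp. 1029–1052, 2010.

[5] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci, "On the complexity of strong and epistemic credal networks," arXiv:1309.6845, 2013.

[6] J. De Bock, "Credal networks under epistemic irrelevance," *Int. J. Approximate Reasoning*, vol. 85, pp. 107–138, 2017.

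[7] T. Krak, J. De Bock, and A. Siebes, "Efficient computation of updated lower expectations for imprecise continuous-time hidden Markov chains," arXiv:1702.06791, 2017.

[8] N. T'Joens, T. Krak, J. De Bock, and G. de Cooman, "A recursive algorithm for computing inferences in imprecise Markov chains," arXiv:1905.12968, 2019.

[9] J. De Bock, A. Erreygers, and T. Krak, "Sum-product laws and efficient algorithms for imprecise Markov chains," in *Proc. 37th Conf. on Uncertainty in Artificial Intelligence*, PMLR vol. 161, pp. 1476–1485, 2021.

[10] G. de Cooman and F. Hermans, "Imprecise probability trees: bridging two theories of imprecise probability," *Artificial Intelligence*, vol. 172, no. 11, pp. 1400–1427, 2008.

[11] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!* Wiley, 2001.
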